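\documentclass[paper=letter,DIV=10]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem}
\setlist[enumerate,1]{label=\arabic*)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand*{\psii}{\psi^{-1}}
\newcommand*{\tpsi}{\tilde{\psi}}
\newcommand*{\tpsii}{\tilde{\psi}^{-1}}
\renewcommand*{\P}{\mathbb{P}}

\title{Right-truncated Archimedean copulas via uniform margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Conditioning a random vector $\bm{U}$ that follows an Archimedean copula on an event $\{\bm{U}\le\bm{t}\}$ of positive probability is known to produce a tilted Archimedean copula. A proof of this fact in a few lines is presented. The conditional copula is the tilted generator applied to a sum of univariate functions, and the requirement of uniform margins determines these functions. Neither the margins of the truncated distribution nor their inverses are computed, and no auxiliary random vector is needed. The argument covers every dimension, unequal truncation points, and both strict and non-strict generators. It also shows that two-level nested Archimedean copulas with strict generators remain nested Archimedean under right truncation.
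\end{abstract}

\minisec{Keywords}
Archimedean copulas, right truncation, tilted generators, uniform margins, nested Archimedean copulas.

\section{Introduction and motivation}
Juri and W\"uthrich (2002) and Charpentier and Segers (2007) investigated bivariate Archimedean copulas conditioned on both components lying below a common threshold, and found the resulting copulas to be Archimedean. Charpentier (2008) studied this operation in the language of remaining lifetimes, and Larsson (2008) and Larsson and Ne\v{s}lehov\'a (2011) used it to obtain limiting threshold copulas in dimension $d$. We are concerned with the formulation that is the main theorem of Hofert (2020, Theorem~3.1): if $\bm{U}$ follows an Archimedean copula $C$ with generator $\psi$ and $C(\bm{t})>0$, then the copula $C_{\bm{t}}$ of $\bm{U}\,|\,\bm{U}\le\bm{t}$ is Archimedean with the tilted generator $\psi(\cdot+h)/\psi(h)$, where $h=\psii[C(\bm{t})]$.

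We know of two routes to this result. Hofert (2020) computes the margins of the truncated distribution, inverts them, substitutes the inverses into $C$ and simplifies the resulting double sum. The second route, which is the shortest we know of and the closest to ours, goes through Larsson (2008, Lemma~7.1). It passes to the random vector $(\psii[U_1],\dots,\psii[U_d])$, finds the survival copula of its excess over a vector of thresholds and translates the answer back to $\bm{U}$.

Relative to these works, this note offers the following:
\begin{enumerate}
\item We prove the theorem in full generality by setting all arguments of $C_{\bm{t}}$ but one equal to $1$; see Theorem~\ref{thm:AC}. The only outside result used is Sklar's Theorem, which is already needed to define $C_{\bm{t}}$. Remark~\ref{rem:comparison} lists the steps of the earlier routes that disappear.
\item We apply the same argument to two-level nested Archimedean copulas with strict generators. It yields the formula of Hofert (2020, Theorem~4.1) together with a fact not stated there, namely that $C_{\bm{t}}$ is itself nested Archimedean; see Theorem~\ref{thm:NAC}.
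\end{enumerate}

\section{Right-truncated copulas}\label{sec:rtrunc}
By Sklar's Theorem, a distribution function $F$ with continuous margins $F_1,\dots,F_d$ satisfies $F(\bm{x})=K(F_1(x_1),\dots,F_d(x_d))$, $\bm{x}\in\mathbb{R}^d$, for exactly one copula $K$, the \emph{copula of $F$}; see Sklar (1959).

\begin{definition}[Right truncation]
Suppose that $\bm{U}$ follows a $d$-dimensional copula $C$ and that $\bm{t}\in(0,1]^d$ satisfies $C(\bm{t})>0$. The \emph{right-truncated copula} $C_{\bm{t}}$ is the copula of $F(\bm{x})=\P(\bm{U}\le\bm{x}\,|\,\bm{U}\le\bm{t})$.
\end{definition}

The margins $F_j$ of this $F$ are continuous because $U_j$ has no atoms, so $C_{\bm{t}}$ is well defined, and
\begin{align*}
  C_{\bm{t}}(F_1(x_1),\dots,F_d(x_d))=F(\bm{x})=C(\bm{x})/C(\bm{t}),\quad\bm{x}\in[\bm{0},\bm{t}].
\end{align*}
Since $F_j(0)=0$ and $F_j(t_j)=1$, we can pick for each $u\in(0,1]$ a point $q_j(u)\in(0,t_j]$ at which $F_j$ equals $u$, taking $q_j(1)=t_j$. Then
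\begin{align}
  C_{\bm{t}}(\bm{u})=C(q_1(u_1),\dots,q_d(u_d))/C(\bm{t}),\quad\bm{u}\in(0,1]^d.\label{eq:def}
\end{align}
This is the usual inversion formula, from which Hofert (2020) also starts. We will never need to know what the functions $q_j$ are.

\section{Right-truncated Archimedean copulas}
\subsection{Characterization}
A \emph{generator} is a continuous, non-increasing function $\psi:[0,\infty]\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is strictly decreasing where it is positive. It is \emph{strict} if it is positive on $[0,\infty)$. For $u\in[0,1]$, we write $\psii[u]$ for the smallest solution $y\in[0,\infty]$ of $\psi(y)=u$; if $u>0$, it is the only solution. A copula $C$ is \emph{Archimedean with generator $\psi$} if
\begin{align*}
  C(\bm{u})=\psi(\psii[u_1]+\dots+\psii[u_d]),\quad\bm{u}\in[0,1]^d.
\end{align*}
If $\psi(h)>0$, the \emph{tilted generator} $\tpsi(y)=\psi(y+h)/\psi(h)$ inherits each defining property of a generator, and solving $\tpsi(y)=u$ gives $\tpsii[u]=\psii[\psi(h)u]-h$.

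\begin{theorem}[Right truncation tilts the generator]\label{thm:AC}
Suppose that $C$ is a $d$-dimensional Archimedean copula with generator $\psi$, strict or not, and that $\bm{t}\in(0,1]^d$ satisfies $C(\bm{t})>0$. Put $h=\psii[C(\bm{t})]$. Then $C_{\bm{t}}$ is Archimedean with generator $\tpsi(y)=\psi(y+h)/\psi(h)$, that is, for all $\bm{u}\in[0,1]^d$,
\begin{align}
  C_{\bm{t}}(\bm{u})=\tpsi\biggl(\,\sum_{j=1}^d\tpsii[u_j]\biggr).\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
Both sides vanish if some $u_j=0$, so let $\bm{u}\in(0,1]^d$. As $C(\bm{t})>0$, we have $h=\sum_j\psii[t_j]$. With $f_j(u)=\psii[q_j(u)]-\psii[t_j]\ge0$, Equation~\eqref{eq:def} thus reads
\begin{align*}
  C_{\bm{t}}(\bm{u})=\tpsi(f_1(u_1)+\dots+f_d(u_d)),\quad\text{where } f_1(1)=\dots=f_d(1)=0.
\end{align*}
Set all arguments but the $j$th equal to $1$. Since $C_{\bm{t}}$ has uniform margins, this gives $u_j=\tpsi(f_j(u_j))$, so $f_j(u_j)=\tpsii[u_j]$.
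\end{proof}

Written out in terms of $\psi$, with $\psi(h)=C(\bm{t})$, Equation~\eqref{eq:main} is the other formula in Hofert (2020, Theorem~3.1),
\begin{align*}
  C_{\bm{t}}(\bm{u})=\frac{\psi\bigl(\sum_{j=1}^d\psii[C(\bm{t})u_j]-(d-1)\psii[C(\bm{t})]\bigr)}{C(\bm{t})}.
\end{align*}
That $\tpsi$ generates a $d$-dimensional copula requires no separate check, because $C_{\bm{t}}$ is a copula by definition.

\begin{remark}[Comparison with earlier proofs]\label{rem:comparison}\leavevmode
\begin{enumerate}
\item After reaching \eqref{eq:def}, Hofert (2020) computes the univariate sections of $C$ through $\bm{t}$ and inverts them to find $q_j$. The proof there continues by cancelling $\psii\circ\psi$, evaluating $\sum_j\sum_{k\ne j}\psii[t_k]$ and regrouping the terms until $\tpsii$ appears. Above, these calculations are replaced by the identity $C_{\bm{t}}(1,\dots,1,u_j,1,\dots,1)=u_j$.
\item Larsson (2008) works within the theory of $\ell_1$-norm symmetric distributions of McNeil and Ne\v{s}lehov\'a (2009). That theory can be dispensed with, and a proof of Theorem~\ref{thm:AC} along this route then has four steps:
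\begin{enumerate}[label=(\alph*)]
\item show that $\bm{X}=(\psii[U_j])_j$ has survival function $\psi(x_1+\dots+x_d)$, with an extra argument for non-strict $\psi$; see Larsson (2008, Lemma~2.11 and Corollary~2.13);
\item compute the survival function of $\bm{X}-\bm{v}$ given $\bm{X}\ge\bm{v}$, where $v_j=\psii[t_j]$;
\item find its margins and apply Sklar's Theorem for survival functions;
\item identify the resulting survival copula with $C_{\bm{t}}$, using the behavior of copulas under strictly decreasing transformations.
\end{enumerate}
Our $f_j$ contains the same shift by $\psii[t_j]$ as (b), and we claim no novelty for that shift. The saving is that it is applied directly in the definition of $C_{\bm{t}}$, so that (a), (d) and survival copulas drop out altogether. Non-strict generators need no extra argument, since $\psi(y)=u$ and $\tpsi(y)=u$ are solved for $y$ only when $u>0$.
\item Identifying the summands of $f_1(u_1)+\dots+f_d(u_d)$ by freezing all variables but one is a classical device, familiar from Pexider's functional equation; see Acz\'el (1966). Here it also explains why $C_{\bm{t}}$ is exchangeable for unequal truncation points: the $q_j$ may differ, but every $f_j$ solves the same equation $\tpsi(f_j(u))=u$.
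\end{enumerate}
\end{remark}

\subsection{An example}
\begin{example}[A non-strict generator]
The generator $\psi(y)=\max\{1-y,0\}$ gives the countermonotonicity copula $C(u_1,u_2)=\max\{u_1+u_2-1,0\}$. If $t_1+t_2>1$, then $h=2-t_1-t_2<1$ and $\tpsi(y)=\psi(y/(1-h))$. Hence $\tpsii[u]=(1-h)(1-u)$, and \eqref{eq:main} gives $C_{\bm{t}}=C$. This agrees with the fact that the relation $U_2=1-U_1$ survives conditioning.
\end{example}

\section{Right-truncated nested Archimedean copulas}
We now split the arguments into sectors $\bm{u}_s=(u_{s1},\dots,u_{sd_s})$, $s=1,\dots,S$, with $d=d_1+\dots+d_S$. Let $\psi_0,\dots,\psi_S$ be strict generators, so that each $g_s=\psi_0^{-1}\circ\psi_s$ is an increasing homeomorphism of $[0,\infty]$. A copula $C$ is \emph{(two-level) nested Archimedean} with these generators if
\begin{align}
  C(\bm{u})=\psi_0\biggl(\,\sum_{s=1}^S g_s\biggl(\,\sum_{j=1}^{d_s}\psi_s^{-1}[u_{sj}]\biggr)\biggr),\quad\bm{u}\in[0,1]^d.\label{eq:NAC}
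\end{align}
Hofert (2020) assumes that all generators and all derivatives $g_s'$ are completely monotone, the \emph{sufficient nesting condition} of McNeil (2008). Completely monotone generators are Laplace transforms of probability distributions and hence strict, so that setting is included in ours.

For $\bm{t}\in(0,1]^d$, strictness implies $C(\bm{t})>0$. For $s=1,\dots,S$, let
\begin{align*}
  h_s=\sum_{j=1}^{d_s}\psi_s^{-1}[t_{sj}]\quad\text{and}\quad\tilde{g}_s(y)=g_s(y+h_s)-g_s(h_s),
\end{align*}
and let $h_0=\sum_{s=1}^Sg_s(h_s)=\psi_0^{-1}[C(\bm{t})]$. Each $\tilde{g}_s$ is again an increasing homeomorphism of $[0,\infty]$, so
\begin{align*}
  \phi_0(y)=\psi_0(y+h_0)/\psi_0(h_0)\quad\text{and}\quad\phi_s=\phi_0\circ\tilde{g}_s,\quad s=1,\dots,S,
\end{align*}
are strict generators with $\phi_0^{-1}\circ\phi_s=\tilde{g}_s$.

\begin{theorem}[Right truncation preserves nesting]\label{thm:NAC}
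Suppose that $C$ is a copula of the form \eqref{eq:NAC} with strict generators and that $\bm{t}\in(0,1]^d$. Then $C_{\bm{t}}$ is nested Archimedean with the same sectors and with generators $\phi_0,\dots,\phi_S$.
\end{theorem}
\begin{proof}
As before, it suffices to consider $\bm{u}\in(0,1]^d$. With $f_{sj}(u)=\psi_s^{-1}[q_{sj}(u)]-\psi_s^{-1}[t_{sj}]\ge0$, Equation~\eqref{eq:def} reads
\begin{align}
  C_{\bm{t}}(\bm{u})=\phi_0\biggl(\,\sum_{s=1}^S\tilde{g}_s\biggl(\,\sum_{j=1}^{d_s}f_{sj}(u_{sj})\biggr)\biggr),\quad\text{where all } f_{sj}(1)=0.\label{eq:NAC:f}
\end{align}
Setting all arguments but $u_{sj}$ equal to $1$ gives $u_{sj}=\phi_s(f_{sj}(u_{sj}))$, so $f_{sj}(u_{sj})=\phi_s^{-1}[u_{sj}]$.
\end{proof}

\begin{remark}[Explicit form]
Let $k_s=h_0-g_s(h_s)$. Then $\phi_s(y)=\psi_0(k_s+g_s(y+h_s))/C(\bm{t})$, and therefore
\begin{align*}
  \phi_s^{-1}[u]=\psi_s^{-1}\bigl[\psi_0\bigl(\psi_0^{-1}[C(\bm{t})u]-k_s\bigr)\bigr]-h_s.
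\end{align*}
Inserting this for $f_{sj}$ in \eqref{eq:NAC:f} gives
\begin{align*}
  C_{\bm{t}}(\bm{u})=\frac{1}{C(\bm{t})}\,\psi_0\biggl(\,\sum_{s=1}^Sg_s\biggl(\,\sum_{j=1}^{d_s}\psi_s^{-1}\bigl[\psi_0\bigl(\psi_0^{-1}[C(\bm{t})u_{sj}]-k_s\bigr)\bigr]-(d_s-1)h_s\biggr)\biggr),
\end{align*}
where $(d_s-1)h_s$ is subtracted after summing over $j$. If $C_s$ denotes the Archimedean copula of sector $s$, then $h_s=\psi_s^{-1}[C_s(\bm{t}_s)]$ and $k_s=\psi_0^{-1}[C(\bm{t})]-\psi_0^{-1}[C_s(\bm{t}_s)]$, so this is the formula of Hofert (2020, Theorem~4.1).
\end{remark}

\section{Conclusion}
Right truncation at a point $\bm{t}$ with $C(\bm{t})>0$ reparametrizes each argument of a copula $C$ separately and divides its value by a constant. An Archimedean copula therefore remains a generator applied to a sum of univariate functions, and uniform margins force each of these functions to be the inverse of that generator. This is the entire proof of Theorem~\ref{thm:AC}. For two-level nested Archimedean copulas with strict generators, the same reasoning identifies the right-truncated copula as nested Archimedean; see Theorem~\ref{thm:NAC}.

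\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Acz\'el, J. (1966), \emph{Lectures on Functional Equations and Their Applications}, Academic Press.
\item Charpentier, A. (2008), Dynamic dependence ordering for Archimedean copulas and distorted copulas, \emph{Kybernetika}, 44(6), 777--794.
\item Charpentier, A. and Segers, J. (2007), Lower tail dependence for Archimedean copulas: Characterizations and pitfalls, \emph{Insurance: Mathematics and Economics}, 40(3), 525--532.
\item Hofert, M. (2020), Right-truncated Archimedean and related copulas, arXiv:2006.10107 (version of June 2020).
\item Juri, A. and W\"uthrich, M. V. (2002), Copula convergence theorems for tail events, \emph{Insurance: Mathematics and Economics}, 30(3), 405--420.
\item Larsson, M. (2008), Tail properties of multivariate Archimedean copulas, Master of Advanced Studies thesis, ETH Zurich and University of Zurich, arXiv:1008.1754.
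\item Larsson, M. and Ne\v{s}lehov\'a, J. (2011), Extremal behavior of Archimedean copulas, \emph{Advances in Applied Probability}, 43(1), 195--216.
\item McNeil, A. J. (2008), Sampling nested Archimedean copulas, \emph{Journal of Statistical Computation and Simulation}, 78(6), 567--581.
\item McNeil, A. J. and Ne\v{s}lehov\'a, J. (2009), Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions, \emph{The Annals of Statistics}, 37(5B), 3059--3097.
\item Sklar, A. (1959), Fonctions de r\'epartition \`a $n$ dimensions et leurs marges, \emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris}, 8, 229--231.
\end{list}

\end{document}
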